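# A Tight Lower Bound on Recruiting Buyers for Bayesian Double Auctions under Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many buyers must join a double auction before some mechanism without a deficit can match the first-best gains from trade of the original market. There are $m_S$ sellers and $m_B$ buyers. Values are independent and identically distributed on each side, and the buyers' distribution first-order stochastically dominates the sellers'. For this setting, Babaioff, Goldner, and Gonczarowski [2020] proved a logarithmic lower bound for deterministic, anonymous, prior-independent, dominant-strategy mechanisms.

We prove a lower bound for every Bayesian incentive compatible, interim individually rational, ex-ante budget-balanced mechanism, even if it is randomized and knows the distributions. For some pair of distributions, all such mechanisms need more than $\kappa/30$ additional buyers, where
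$$\kappa=\sqrt{\min\Big\{\frac{m_S}{1+\ln m_S},\ \frac{m_B}{m_S}\Big\}}.$$

We then show that the bound is tight up to a constant factor at every market size. For distributions with finite means, $O(1+\kappa)$ additional buyers suffice for a prior-dependent lottery over dominant-strategy mechanisms that is budget balanced in expectation. In the worst case over the number of sellers, $\Theta\big((m_B/\log m_B)^{1/4}\big)$ additional buyers are therefore necessary and sufficient.

## 1 Introduction

Bulow and Klemperer [1996] measured the value of an optimal auction in units of bidders. With i.i.d. regular values, a second-price auction with one more bidder earns at least the optimal revenue. The extra bidder makes up for the auctioneer's ignorance of the prior, and an auctioneer who knew the prior would not need her.

**Two-sided markets:** Babaioff, Goldner, and Gonczarowski [2020] (henceforth BGG) brought this way of measuring to double auctions. Their benchmark is the first-best gains from trade, which in general cannot be reached without a subsidy [Myerson and Satterthwaite, 1983]. Their prior-independent Buyer Trade Reduction (BTR) mechanism matches this benchmark with one extra buyer when all values come from a single distribution. When the buyers' distribution only stochastically dominates the sellers', they show that $m_S(m_B+4\sqrt{m_B})$ extra buyers suffice. They also show that, with one seller, $\lfloor\log_2m_B\rfloor$ extra buyers are too few for any deterministic, anonymous, prior-independent mechanism that is truthful, individually rational, and budget balanced ex post.

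**What the extra buyers pay for:** In a two-sided market the recruits make up both for the designer's ignorance and for the budget constraint. The lower bounds of BGG concern the first of these: on each of their hard instances, a designer who knows the distributions attains the first best by posting a price.

This leaves open how far their positive results could be improved by a better mechanism. If the designer may use the prior, randomize, settle for Bayesian incentives, and balance the budget only on average, does a constant number of extra buyers suffice? We show that it does not, and we determine the right number up to a constant factor.

### 1.1 Our Results

Call a mechanism *Bayesian feasible* if it is Bayesian incentive compatible, interim individually rational, and has nonnegative expected profit. Let $\mathrm{SB}$ be the second best, that is, the supremum of the expected gains from trade of such mechanisms. Let $\mathrm{OPT}$ be the first best. Throughout, values are independent, sellers' values are drawn from $F_S$, and buyers' values are drawn from $F_B$. The quantity $\kappa=\kappa(m_S,m_B)$ is as in the abstract.

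| Mechanisms | (#S, #B) | Sufficient #buyers to add | Insufficient #buyers to add |
|---|---|---|---|
| The class of BGG | $1,\ m_B$ | $4\sqrt{m_B}$ (BGG) | $\lfloor\log_2m_B\rfloor$ (BGG) |
| The class of BGG | $m_S,\ m_B$ | $m_S(m_B+4\sqrt{m_B})$ (BGG) | $\lfloor\kappa/30\rfloor$ (Theorem 3.1) |
| All Bayesian feasible | $m_S,\ m_B$ | $O(1+\kappa)$ (Theorem 4.1) | $\lfloor\kappa/30\rfloor$ (Theorem 3.1) |

*Table 1: Bounds that hold in the worst case over finite-mean distributions for which $F_B$ stochastically dominates $F_S$.*

**A lower bound for all mechanisms:** Our main result is an explicit pair of truncated Pareto distributions on which every mechanism falls short.

**Theorem 1.1** (See Theorem 3.1). *For all $m_S$ and $m_B$ there are distributions on $[0,1]$, with $F_B$ stochastically dominating $F_S$, such that*
$$\mathrm{SB}\big(m_S,\,m_B+\lfloor\kappa/30\rfloor\big)<\mathrm{OPT}(m_S,m_B).$$

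To our knowledge, under stochastic dominance it was not previously known that Bayesian feasible mechanisms ever need more than one extra buyer. The theorem applies in particular to BTR and to randomized prior-independent mechanisms, whose power BGG left open.

**A matching upper bound:** Both terms of $\kappa$, including the logarithm, are correct.

**Theorem 1.2** (See Theorem 4.1). *There is an absolute constant $C$ such that, for all $m_S$ and $m_B$, all finite-mean distributions with $F_B$ stochastically dominating $F_S$, and all $k\ge C(1+\kappa)$,*
$$\mathrm{SB}(m_S,m_B+k)\ge\mathrm{OPT}(m_S,m_B).$$

The mechanism is a lottery over VCG, a form of trade reduction, and VCG with a ceiling on the sellers' price. It is truthful and individually rational for every outcome of its coins. Unlike BTR, it uses the prior and balances its budget only in expectation. The constant $C$ that our proof gives is very large, and we do not try to optimize it.

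**Corollary 1.3.** *In the worst case over finite-mean distributions with $F_B$ stochastically dominating $F_S$, the number of extra buyers that the second best needs to match the first best is $\Theta(1+\kappa)$. For $m_B\ge2$, its maximum over $m_S$ is $\Theta\big((m_B/\log m_B)^{1/4}\big)$.*

The answer is bounded when the number of sellers is bounded, and also when the two sides have comparable sizes. The hardest markets lie in between, with about $\sqrt{m_B\log m_B}$ sellers.

**Where the two terms come from:** The following calculation is only intuition. Consider a price at which expected demand exceeds supply by $a\sqrt{m_S}$, and let $X$ be the probability of excess supply there. This price contributes about $a\sqrt{m_S}\,X$ to the deficit of VCG, and about $(m_S/m_B)X$ to the value of one more buyer.

The deficit can be financed in two ways. Trade reduction gives up about $1/m_S$ in gains from trade per unit of money raised. A random ceiling, spread over about $a^2+\ln m_S$ geometric scales, gives up about $(m_S/m_B)/(a^2+\ln m_S)$. The cheaper method therefore costs as much as
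$$\min\Big\{\frac{a\,m_B}{m_S^{3/2}},\ \frac{a\sqrt{m_S}}{a^2+\ln m_S}\Big\}$$
buyers, and the worst $a$ gives order $\kappa$. Theorem 1.1 shows that no third method does better.

**Open Problem.** *Is there a sealed-bid double auction, with rules that do not depend on the distributions, that matches the first best in equilibrium with $O(1+\kappa)$ extra buyers under stochastic dominance?*

The body of the paper derives both theorems from lemmas that are proved in the appendix.

### 1.2 Additional Related Work

**Recruiting on both sides:** Apart from BGG, the closest work is that of Cai, Liaw, Mehta, and Zhao [2024]. They show that under stochastic dominance a trade reduction mechanism matches the first best once a constant number of buyers *and* sellers are added. Theorem 1.1 shows that no choice of mechanism can replace their additional sellers. Like BGG, we compare both the mechanism and the benchmark with the first best of the augmented market.

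**The second best:** The Lagrangian method for bounding the second best is due to Myerson and Satterthwaite [1983], and Gresik and Satterthwaite [1989] applied it to double auctions. Liu, Qin, Ren, and Wang [2026] proved that in bilateral trade the second best is at least half of the first best, and that this is tight. Bei, Li, Wu, and Zhou [2026] and Liu, Qin, and Wang [2026] extended the guarantee to matching markets.

The tight example of Liu, Qin, Ren, and Wang uses reflected priors with atoms at the extreme values, a constant-virtual-value structure, and a Lagrangian certificate. Our instance has the same ingredients. What is new in our lower bound is their calibration to an unbalanced market under stochastic dominance, where the gap between the two benchmarks is tiny and must be compared with the value of one buyer.

**Large markets:** Gresik and Satterthwaite [1989], Rustichini, Satterthwaite, and Williams [1994], and Satterthwaite and Williams [2002] study rates of convergence to efficiency for fixed smooth distributions as both sides grow. Our bounds are uniform over distributions and over the ratio between the two sides.

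**Mechanisms that we build on:** Trade reduction is due to McAfee [1992]. Randomizing between it and VCG to balance the budget in expectation is due to Babaioff and Nisan [2004]. Blumrosen and Dobzinski [2021] used a price at a random seller quantile in bilateral trade. Writing gains from trade as an integral over prices is standard; see, for example, McAfee [2008].

## 2 Preliminaries

### 2.1 Model

**Setting:** From now on we write $m=m_S$ and $n=m_B$, and use $N$ for the number of buyers after recruitment. Each seller owns one of $m$ identical items, and each buyer wants one item. Values are nonnegative and independent, with finite means. We sort them as $b^{(1)}\ge b^{(2)}\ge\cdots$ and $s^{(1)}\le s^{(2)}\le\cdots$. A missing buyer has value $0$, and a missing seller has value $\infty$. The *gains from trade* (GFT) are the total value of the buyers who buy minus the total value of the sellers who sell. Put
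$$\Lambda(m,n)=\max\{1+\ln m,\ m^2/n\},\qquad\text{so that}\qquad\kappa(m,n)=\sqrt{m/\Lambda(m,n)}.$$

**Mechanisms:** A mechanism may be randomized and may depend on $F_S$ and $F_B$. It never hands out more items than it collects. Utilities are quasi-linear and are measured relative to not participating. Its *profit* is the expected sum of all payments made to it. It is *Bayesian feasible* if truthful reporting is a Bayes–Nash equilibrium, every type has nonnegative interim utility, and its profit is nonnegative. Its *loss* is the first-best expected GFT of the market in which it runs minus its own expected GFT.

### 2.2 Specific Mechanisms

Each allocation rule below is monotone once its coins are fixed, with ties between agents on the same side broken by index. Traders pay or receive their critical values, and other agents pay nothing. Each mechanism is therefore dominant-strategy truthful and ex-post individually rational. Let $q$ be the largest index at which both agents exist and $b^{(q)}\ge s^{(q)}$, or $0$ if there is none.

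**VCG:** The $q$ best pairs trade. Buyers pay $\max\{b^{(q+1)},s^{(q)}\}$, and sellers receive $\min\{b^{(q)},s^{(q+1)}\}$.

**Trade reduction above $j$ ($\mathrm{TR}_j$):** If $q\le j$, the $q$ best pairs trade. Otherwise the $q-1$ best pairs trade. The number of trades is nondecreasing in $q$, so the rule is monotone.

**The ceiling at quantile $h$ ($\mathrm{CEIL}_h$):** For $h\in(0,1]$, let $s(h)=\inf\{u:F_S(u)\ge h\}$. We use this mechanism only when $s(h)<\infty$. Sellers who report less than $s(h)$ are admitted, and those who report more are rejected. A seller who reports exactly $s(h)$ is admitted according to an independent coin, chosen so that her overall admission probability is $h$. VCG is then run on the admitted sellers and all buyers. A trading seller receives the smaller of her VCG payment and $s(h)$.

### 2.3 Additional Notation

For a level $t\ge0$, put $p_t=\Pr[b>t]$ and $y_t=\Pr[s\le t]$. Then $F_B$ *stochastically dominates* $F_S$, written $F_B$ FSD $F_S$, if and only if
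$$p_t+y_t\ge1\qquad\text{for all }t.$$
Let $B_t$ be the number of buyers with value above $t$, and let $S_t$ be the number of sellers with value at most $t$. A buyer count and a seller count that appear in the same expression are always independent. Define
$$\varphi_n(p,y)=\mathbb E\min\{\mathrm{Bin}(n,p),\mathrm{Bin}(m,y)\}.$$
An extra buyer raises this minimum exactly when she is counted and there was excess supply, so
$$\varphi_{n+1}(p,y)-\varphi_n(p,y)=p\,\Pr[\mathrm{Bin}(n,p)<\mathrm{Bin}(m,y)].\tag{1}$$
This increment is nonincreasing in $n$. Exactly $\min\{B_t,S_t\}$ indices $i$ satisfy $s^{(i)}\le t<b^{(i)}$, and hence
$$\mathrm{OPT}(m,n)=\int_0^\infty\varphi_n(p_t,y_t)\,dt.\tag{2}$$
Finally, $B_t=S_t\ge1$ holds if and only if $q\ge1$ and $t$ lies in the half-open interval from the buyers' VCG price to the sellers' VCG price. In that case $S_t=q$. The profit of VCG is thus $-D$, where
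$$D=\int_0^\infty d_t\,dt,\qquad d_t=\mathbb E\big[S_t\mathbf 1\{B_t=S_t\}\big].\tag{3}$$

## 3 A Negative Result for All Bayesian Mechanisms

In this section $\kappa=\kappa(m,n)$ and $\Lambda=\Lambda(m,n)$.

**Theorem 3.1.** *For all $m,n\ge1$ there are distributions on $[0,1]$ with $F_B$ FSD $F_S$ such that $\mathrm{SB}(m,n+k)<\mathrm{OPT}(m,n)$ for every integer $0\le k\le\kappa/30$.*

The instance has two parameters, $p\in(0,1)$ and $r>m+1$. Put $y=1-p$, and for $0<t\le1$ let
$$\Pr[b\ge t]=\min\{1,\,p\,t^{-1/r}\},\qquad\Pr[1-s\ge t]=\min\{1,\,y\,t^{-1/r}\},\tag{4}$$
where $b$ and $s$ take values in $[0,1]$. A buyer has value $1$ with probability $p$, and a seller has value $0$ with probability $y$. For $t<1$ we have $p_t\ge p$ and $y_t\ge y$, so $F_B$ FSD $F_S$.

The tails are chosen so that, when utilities are weighted by $1/r$, the information rents cancel the contributions of all types outside the two atoms.

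**Lemma 3.2.** *For the distributions (4) and every $N$, we have $(1-1/r)\,\mathrm{SB}(m,N)\le\varphi_N(p,y)$.*

The first best does benefit from the tails. Let $B\sim\mathrm{Bin}(n,p)$ and $S\sim\mathrm{Bin}(m,y)$, and put
$$d=\mathbb E[S\mathbf 1\{B=S\}],\qquad W=\mathbb E\big[B(B-1)\mathbf 1\{B=S+1\}+S(S-1)\mathbf 1\{S=B+1\}\big].$$

**Lemma 3.3.** *For the distributions (4),*
$$\Big(1-\frac1r\Big)\mathrm{OPT}(m,n)\ \ge\ \varphi_n(p,y)+\frac1r\Big(d-\frac{W}{r-m-1}-np^r-my^r\Big).$$

We choose $p$ so that the expected number of buyers with value $1$ slightly exceeds $m$.

**Lemma 3.4.** *If $\kappa\ge30$ and $p=(1+1/\kappa)\,m/n$, then $p\le2/\kappa^2$ and*
$$\Pr[B<S]\le\frac{\kappa d}{m},\qquad W\le3md,\qquad d\ge\tfrac18e^{-2\Lambda}.$$

*Proof of Theorem 3.1.* If $\kappa<30$, only $k=0$ is at issue. Take $p=1/2$. Since $d>0$, the last parenthesis in Lemma 3.3 is positive for large $r$, and Lemma 3.2 gives the claim.

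Suppose that $\kappa\ge30$. Take $p$ as in Lemma 3.4, and let
$$r=14n/\kappa^2=14\Lambda n/m\ge14m.$$
Then $W/(r-m-1)\le d/4$. Since $p\le1/450$, we have $np^r\le2mp^{r-1}\le my^r$. Since $pr\ge14\Lambda$ and $2m\le e^\Lambda$, it follows that
$$np^r+my^r\le2me^{-pr}\le e^{-13\Lambda}\le d/4.$$
Lemma 3.3 now gives
$$(1-1/r)\,\mathrm{OPT}(m,n)\ge\varphi_n(p,y)+\frac d{2r}=\varphi_n(p,y)+\frac1{28}\cdot\frac{\kappa^2d}{n}.$$
For $k\le\kappa/30$, Lemma 3.2, equation (1), and Lemma 3.4 give
$$(1-1/r)\,\mathrm{SB}(m,n+k)\le\varphi_n(p,y)+kp\cdot\frac{\kappa d}m\le\varphi_n(p,y)+\frac{31}{900}\cdot\frac{\kappa^2d}{n}.$$
As $31/900<1/28$, the theorem follows. ∎

## 4 A Matching Positive Result

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $F_B$ FSD $F_S$ have finite means, and let $k\ge C(1+\kappa(m,n))$. Then in the market with $m$ sellers and $n+k$ buyers, some lottery over the mechanisms of Section 2.2 has nonnegative profit and expected GFT at least $\mathrm{OPT}(m,n)$. The lottery depends on the distributions but not on the reports.*

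Fix such distributions. For the rest of this section the market has $N$ buyers, and $B_t$, $d_t$, and $D$ refer to this market. Put
$$X^{(j)}_t=\Pr[\mathrm{Bin}(j,p_t)<S_t],\qquad X_t=X_t^{(N-1)}.$$
We measure losses in units of
$$g=\mathrm{OPT}(m,N-1)-\mathrm{OPT}(m,N-2)=\int_0^\infty p_tX^{(N-2)}_t\,dt\ \ge\int_0^\infty p_tX_t\,dt.$$
Fix an integer $K$ with $24(K^{-1}+K^{-1/4})\le e^{-320}$. The symbol $\lesssim$ hides absolute constants, which may depend on $K$.

**Proposition 4.2.** *If $N\ge K^2$, then some lottery over the mechanisms of Section 2.2 has nonnegative profit and loss $\lesssim(1+\kappa(m,N))\,g$.*

*Proof of Theorem 4.1.* Take $N=n+k$. By (1) and (2), $\mathrm{OPT}(m,N)-\mathrm{OPT}(m,n)\ge(k-1)g$. Also $\kappa(m,N)\le\kappa(m,n)+\sqrt k$. If $C$ is large enough, then $N\ge K^2$ and the loss in Proposition 4.2 is at most $(k-1)g$. ∎

It remains to finance the deficit $D$ at a small loss. We have two tools for doing so.

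### 4.1 Reducing a Trade

**Lemma 4.3.** *Let $\mu=\min\{m,N\}\ge5$ and $j=\lfloor\mu/5\rfloor$. For every $D_1\in[0,D]$ there is a probability $\theta\le4/5$ such that*
$$\theta\,\big(\mathrm{Profit}(\mathrm{TR}_j)+D\big)=D_1\qquad\text{and}\qquad\theta\,\mathrm{Loss}(\mathrm{TR}_j)\le10D_1/\mu.$$

In words, moving probability $\theta$ from VCG to $\mathrm{TR}_j$ raises an amount $D_1$ at a cost of at most $10/\mu$ per unit.

### 4.2 Drawing a Random Ceiling

Let $\bar m=\max\{m,K\}$, and assume throughout this subsection that $N\ge K\bar m$. Define
$$\delta=24\Big(\frac{\bar m}N+\bar m^{-1/4}\Big)\le e^{-320},\qquad\tau=\min\{t\ge0:Np_t\le(1-\delta)\bar m\},$$
$$L_t=\ln(1/X_t),\qquad\ell_t=L_t+\ln(1/\delta),\qquad a_t=\Pr[B_t>S_t].$$
The minimum that defines $\tau$ exists because $p_t$ is right-continuous and tends to $0$. Levels with $X_t=0$ have $d_t=0$. We omit them from all statements that involve $L_t$ or division by $y_t$.

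With $S'_h\sim\mathrm{Bin}(m-1,h)$, put
$$R(h)=\int_0^\tau\mathbf 1\{h\le y_t\}\Pr[B_t>S'_h]\,dt,\qquad H(h)=\int_\tau^\infty\big(\varphi_N(p_t,1)-\varphi_N(p_t,h)\big)\,dt.$$
Both functions are nonincreasing, and $R$ is left-continuous. The function $R$ measures what a seller at quantile $h$ contributes at levels below $\tau$. The function $H$ bounds the harm that a ceiling does at levels above $\tau$.

**Lemma 4.4.** *The following estimates hold.*

* *(a) If $t<\tau$ and $0\le j\le m$, then $\Pr[B_t=j]\le100\,\delta\Pr[B_t>j]$.*
* *(b) For all $t$, we have $Np_t\le3(m+L_t)$ and $d_t\le4X_t\sqrt{L_t(m+L_t)}$.*
* *(c) For all $t$, we have $X_t\le(2y_t)^8$. Moreover, $\int p_tX_t/y_t\,dt\le2g$.*
* *(d) If $t<\tau$, then $d_t\le400\,m\,a_t\,y_t^2\,e^{-\ell_t/4}$.*
* *(e) If $t\ge\tau$, then $L_t\lesssim1$. If also $m\ge K$, then $d_t\le(N/m^2)\,p_tX_t$.*
* *(f) For all $t$, we have $H(y_t)\lesssim(1+L_t)\,g$.*

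**Lemma 4.5.** *If $s(h)\le\tau$, then*
$$\mathrm{Profit}(\mathrm{CEIL}_h)\ge\frac{mh}2R(h)-\int_0^\tau d_t\,dt,\qquad\mathrm{Loss}(\mathrm{CEIL}_h)\le m\int_h^1R(z)\,dz+H(h).$$

The next lemma is the source of the logarithm in $\kappa$. We draw a threshold $\rho$ with density proportional to $\rho^{-2}$ and reject the sellers at quantiles $z$ with $R(z)<\rho$. The money raised is then governed by $\int d\rho/\rho$, which grows with the number of scales used. The harm to any one seller is governed by $R(z)\int_{R(z)}^\infty d\rho/\rho^2$, which does not.

**Lemma 4.6.** *Let $T\subseteq[0,\tau)$ be measurable, and suppose that $\ell_t\ge\ell>0$ on $T$. There is a measure $\nu$ of total mass at most $1/5$ on $\{h:s(h)\le\tau\}$ such that*
$$\int\frac{mh}2R(h)\,d\nu(h)\ge\int_Td_t\,dt\qquad\text{and}\qquad\int\mathrm{Loss}(\mathrm{CEIL}_h)\,d\nu(h)\lesssim\Big(1+\sqrt{m/\ell}\Big)g.$$

### 4.3 Combining the Two Tools

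*Proof of Proposition 4.2.* Write $\Lambda=\Lambda(m,N)$ and $\kappa=\kappa(m,N)$. There are three cases.

*Case 1: $N<K\max\{m,K\}$.* Since $N\ge K^2$, we have $m>K$ and $N/\min\{m,N\}\le K$. Also
$$d_t=Np_t\Pr[\mathrm{Bin}(N-1,p_t)=S_t-1]\le Np_tX_t,$$
so $D\le Ng$. Apply Lemma 4.3 with $D_1=D$. Run $\mathrm{TR}_j$ with probability $\theta$, and VCG otherwise. The profit is zero, and the loss is at most $10Kg$.

In the other two cases $N\ge K\bar m$, so Section 4.2 applies.

*Case 2: $m<K$ or $\Lambda=1+\ln m$.* Apply Lemma 4.6 with $T=[0,\tau)$ and $\ell=\ln(1/\delta)$. Draw a ceiling according to $\nu$, and with the remaining probability run $\mathrm{CEIL}_{y_\tau}$. By Lemma 4.5 the profit is nonnegative. Since $R$ vanishes above $y_\tau$, the loss of $\mathrm{CEIL}_{y_\tau}$ is at most $H(y_\tau)\lesssim g$, by Lemma 4.4(e) and (f). The total loss is thus $\lesssim(1+\sqrt{m/\ell})\,g$.

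If $m<K$, this is $\lesssim g$. Otherwise $m/N\le(1+\ln m)/m\le m^{-1/4}$, so $\delta\le48m^{-1/4}$. Hence $1+\ln m\le4\ell+17\le5\ell$, and $\sqrt{m/\ell}\lesssim\kappa$.

*Case 3: $m\ge K$ and $\Lambda=m^2/N$.* Here $1\le\Lambda\le m$. Apply Lemma 4.6 with $T=\{t<\tau:L_t\ge\Lambda\}$ and $\ell=\Lambda$. Apply Lemma 4.3 with $D_1=D-\int_Td_t\,dt$. Draw a ceiling according to $\nu$, run $\mathrm{TR}_j$ with probability $\theta$, and run VCG with the remaining probability. The profit is at least $-D+\int_Td_t\,dt+D_1=0$.

The ceilings lose $\lesssim(1+\kappa)g$, and trade reduction loses at most $10D_1/m$. For $t<\tau$ outside $T$ we have $L_t<\Lambda$ and $p_t\ge m/(2N)=\Lambda/(2m)$. Lemma 4.4(b) then gives
$$d_t/m\le6X_t\sqrt{\Lambda/m}\le12\kappa\,p_tX_t.$$
For $t\ge\tau$, Lemma 4.4(e) and $N\le m^2$ give $d_t/m\le p_tX_t$. Therefore $D_1/m\le(12\kappa+1)g$. ∎

## 5 Concluding Remarks

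Under stochastic dominance, the budget constraint alone can cost as much as $(m_B/\log m_B)^{1/4}$ buyers, up to a constant factor, and it never costs more. This limits any improvement of the positive results of BGG that recruits only buyers.

With a single seller, $\kappa=1$. The growth in the lower bound of BGG is therefore due to the restrictions that they place on mechanisms. With an intermediate number of sellers, growth is unavoidable for every mechanism. We have not determined the exact number of buyers for any fixed market. In particular, we do not know whether one extra buyer always suffices for the second best when there is one seller.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.2

Fix a Bayesian feasible mechanism, and let $G$ be its expected GFT. Consider a buyer with interim trade probability $x(\cdot)$ and interim utility $U(\cdot)$. Her value is supported on $[p^r,1]$. On $[p^r,1)$ it has a density $f$, and $\Pr[b>t]=r\,tf(t)$ there. Incentive compatibility and individual rationality give $U(v)\ge\int_{p^r}^vx(t)\,dt$. Hence
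$$\mathbb E\,U\ge\int_{p^r}^1x(t)\Pr[b>t]\,dt=r\,\mathbb E\big[b\,x(b)\mathbf 1\{b<1\}\big],$$
which rearranges to
$$\mathbb E[b\,x(b)]-\tfrac1r\mathbb E\,U\le\mathbb E[x(b)\mathbf 1\{b=1\}].$$

Now consider a seller with interim trade probability $x(\cdot)$. As a function of $1-s$, her interim utility is nonnegative and has derivative equal to her trade probability almost everywhere. The same calculation gives $\mathbb E[(1-s)x(s)]-\frac1r\mathbb E\,U\le\mathbb E[x(s)\mathbf 1\{s=0\}]$. Equivalently,
$$-\mathbb E[s\,x(s)]-\tfrac1r\mathbb E\,U\le-\mathbb E[x(s)\mathbf 1\{s>0\}].$$

Sum these inequalities over all agents. The expected utilities add up to $G$ minus the profit, which is at most $G$. Therefore
$$(1-1/r)\,G\le\mathbb E\big[\#\{\text{trading buyers with value }1\}-\#\{\text{trading sellers with positive value}\}\big].$$
The difference inside the expectation is at most the number of buyers with value $1$. It is also at most the number of sellers with value $0$, because no more items are handed out than are collected. Its expectation is thus at most $\varphi_N(p,y)$. ∎

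### A.2 Proof of Lemma 3.3

Write $\varphi=\varphi_n$. Differentiating the binomial expectations gives the following identities, which hold at any pair of arguments:
$$p\,\partial_p\varphi=\mathbb E[B\mathbf 1\{B\le S\}],\qquad-p^2\partial_p^2\varphi=\mathbb E[B(B-1)\mathbf 1\{B=S+1\}],$$
$$y\,\partial_y\varphi=\mathbb E[S\mathbf 1\{S\le B\}],\qquad-y^2\partial_y^2\varphi=\mathbb E[S(S-1)\mathbf 1\{S=B+1\}].$$
In particular, $\varphi$ is concave in each argument, and
$$p\,\partial_p\varphi+y\,\partial_y\varphi=\varphi+d.\tag{5}$$
The mixed derivative is $nm\Pr[\mathrm{Bin}(n-1,p)=\mathrm{Bin}(m-1,y)]\ge0$. For $0<t<1$ we have $p_t\ge p$ and $y_t\ge y$, so
$$\varphi(p_t,y_t)\ge\varphi(p,y)+\big[\varphi(p_t,y)-\varphi(p,y)\big]+\big[\varphi(p,y_t)-\varphi(p,y)\big].\tag{6}$$

We treat the two brackets together. Let $(f,c)$ be either $(\varphi(\cdot,y),p)$ or $(\varphi(p,\cdot),y)$, and put $W_f=-c^2f''(c)$. The two values of $W_f$ add up to $W$.

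Raising a binomial parameter from $c$ to $z$ multiplies the probability of the outcome $i$ by at most $(z/c)^i$. Only outcomes $i\le m+1$ enter the second derivatives above. Hence
$$-z^2f''(z)\le W_f\,(z/c)^{m+1}\qquad\text{for }c\le z\le1.$$
The set of $t\in(0,1)$ with $ct^{-1/r}>z$ has length $(c/z)^r$. So the integral over $t$ of the corresponding bracket in (6) is
$$\begin{aligned}\int_c^1f'(z)\Big(\frac cz\Big)^rdz&=\frac1{r-1}\Big(cf'(c)-c^rf'(1)+\int_c^1zf''(z)\Big(\frac cz\Big)^rdz\Big)\\&\ge\frac1{r-1}\Big(cf'(c)-c^rf'(1)-\frac{W_f}{r-m-1}\Big).\end{aligned}$$
We have $f'(1)\le n$ for the first choice of $f$, and $f'(1)\le m$ for the second. Integrating (6) and using (2) and (5), we obtain
$$(r-1)\,\mathrm{OPT}(m,n)\ge r\,\varphi(p,y)+d-\frac W{r-m-1}-np^r-my^r.$$
Dividing by $r$ completes the proof. ∎

### A.3 Proof of Lemma 3.4

Put $\varepsilon=1/\kappa\le1/30$, so that $m\varepsilon^2=\Lambda$. Since $m/n\le\varepsilon^2$, we have $p\le2\varepsilon^2$. For $1\le i\le m$ we have $i\le np$, and so
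$$\frac{\Pr[B=i-1]}{\Pr[B=i]}=\frac{i(1-p)}{(n-i+1)p}\le\frac i{np}<1.\tag{7}$$

*The first estimate.* For $j\le m$, summing a geometric series gives
$$\Pr[B<j]\le\frac j{np-j}\Pr[B=j]\le\frac{j\Pr[B=j]}{\varepsilon m}.$$
Averaging over $j=S$ gives $\Pr[B<S]\le\kappa d/m$.

*The second estimate.* For $j\le m$ we have
$$(j+1)\Pr[B=j+1]\le\frac{np}{1-p}\Pr[B=j]\le2m\Pr[B=j].$$
So the first term of $W$ is at most $2md$. By (7), $(j-1)\Pr[B=j-1]\le m\Pr[B=j]$, so the second term is at most $md$.

*The third estimate.* Let $j=\lceil m(1-2p)\rceil$, so that $1\le j\le m$. Markov's inequality applied to $m-S$ gives $\Pr[S\ge j]\ge1/2$. By (7), $i\Pr[B=i]$ is increasing for $i\le m$. Hence $d\ge\frac12j\Pr[B=j]$.

The distribution $\mathrm{Bin}(n,j/n)$ has mode $j$. By Markov's inequality it puts mass at least $1/2$ on $\{0,\dots,2j-1\}$, so it puts mass at least $1/(4j)$ on $j$. Changing the parameter from $j/n$ to $p$ multiplies this mass by $e^{-n\,\mathrm{KL}(j/n\,\|\,p)}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get
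$$n\,\mathrm{KL}(j/n\,\|\,p)\le\frac{(np-j)^2}{np(1-p)}\le\frac{m^2\varepsilon^2(1+4\varepsilon)^2}{m}\le2\Lambda.$$
Here we used $0\le np-j\le m(\varepsilon+2p)$ and $(1+\varepsilon)(1-2\varepsilon^2)\ge1$. It follows that $d\ge e^{-2\Lambda}/8$. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.3

Let $\Gamma=\mathrm{Profit}(\mathrm{TR}_j)+D$ be the improvement in profit over VCG. On profiles with $q\le j$, the two mechanisms have the same allocation. They also have the same critical values, because a less competitive report cannot increase $q$.

Consider a profile with $q>j$, and let $\Delta=b^{(q)}-s^{(q)}$ be the lost GFT. A trading buyer who lowers her report below $b^{(q)}$ gets rank at least $q$, while at most $q-1$ pairs trade. So she pays at least $b^{(q)}$. Likewise, a trading seller receives at most $s^{(q)}$. Thus $\mathrm{TR}_j$ earns at least $(q-1)\Delta$, while the deficit of VCG is at most $q\Delta\le2(q-1)\Delta$. Let $D_{>j}$ be the part of $D$ that comes from profiles with $q>j$. We conclude that
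$$\Gamma\ge j\cdot\mathrm{Loss}(\mathrm{TR}_j)\qquad\text{and}\qquad\Gamma\ge\tfrac32D_{>j}.$$

Fix $t$, and let $w_i=i\Pr[B_t=i]\Pr[S_t=i]$ be the contribution to $d_t$ of profiles with $q=i$. Stochastic dominance gives $p_ty_t\ge(1-p_t)(1-y_t)$. So for $1\le i\le j$,
$$w_{i+1}\ge\frac{(N-i)(m-i)}{i(i+1)}\,w_i\ge\frac{16j^2}{j(j+1)}\,w_i\ge8w_i.$$
Hence $\sum_{i\le j}w_i\le w_{j+1}/7$. This gives $D_{>j}\ge7D/8$, and therefore $\Gamma\ge5D/4$. Take $\theta=D_1/\Gamma$, or $\theta=0$ if $D=0$. Then $\theta\le4/5$ and $\theta\,\mathrm{Loss}(\mathrm{TR}_j)\le D_1/j\le10D_1/\mu$. ∎

### B.2 Proof of Lemma 4.4

In parts (a) to (d) we drop the subscript $t$. Let $B'=B'_t\sim\mathrm{Bin}(N-1,p_t)$. Then $X=\Pr[B'<S]$ and $d=Np\Pr[B'=S-1]$.

**(a)** If $p=1$, the left side is zero. Otherwise, consider $1\le i\le m+1/\delta$. Since $1/\delta\le\delta\bar m$, we have $i\le(1+\delta)\bar m$ and $i/N\le\delta$. As $Np>(1-\delta)\bar m$,
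$$\frac{\Pr[B=i]}{\Pr[B=i-1]}=\frac{(N-i+1)p}{i(1-p)}\ge\frac{(1-\delta)^2}{1+\delta}\ge(1-\delta)^3.$$
Each of the $\lfloor1/\delta\rfloor$ outcomes following $j$ therefore has probability at least $(1-\delta)^{3/\delta}\Pr[B=j]\ge e^{-4}\Pr[B=j]$. Summing these probabilities proves (a). In particular,
$$\Pr[B>j]\ge\tfrac12\Pr[B\ge j]\qquad(t<\tau,\ 0\le j\le m).\tag{8}$$

**(b)** Let $\lambda=(N-1)p$ and $w=\mathbb E[\lambda-B'\mid B'<S]$. Induction on $j$ shows that
$$\mathbb E[(\lambda-B')\mathbf 1\{B'\le j\}]=(N-1-j)\,p\Pr[B'=j].$$
Taking $j=S-1$ and using $N-S\ge N/2$ gives $Xw\ge d/2$.

For $\eta>0$ we have $\mathbb E\,e^{\eta(\lambda-B')}\le e^{\lambda\eta^2/2}$. Jensen's inequality, applied conditionally on $B'<S$, gives $\eta w\le L+\lambda\eta^2/2$. Optimizing over $\eta$ yields $w\le\sqrt{2\lambda L}$.

On the event $B'<S$ we have $B'\le m$. So $\lambda\le m+w\le m+\lambda/2+L$, that is, $\lambda\le2(m+L)$. Both claims follow, since $Np\le\lambda+1$ and $d\le2X\sqrt{2\lambda L}$.

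**(c)** Let $Z_{j,i}$ count the agents with value at most $t$ among $j$ buyers and $i$ sellers. Then $X^{(j)}=\Pr[Z_{j,m}\ge j+1]$. Since $1-p\le y$, the variable $Z_{j,m-1}$ is stochastically dominated by $Z_{j-1,m}$. Hence
$$\begin{aligned}(j+1)X^{(j)}&\le\mathbb E\big[Z_{j,m}\mathbf 1\{Z_{j,m}\ge j+1\}\big]\\&=j(1-p)\Pr[Z_{j-1,m}\ge j]+my\Pr[Z_{j,m-1}\ge j]\ \le\ (j+m)\,y\,X^{(j-1)}.\end{aligned}$$
So $X^{(j)}\le2yX^{(j-1)}$ whenever $j\ge m$. Eight applications give $X\le(2y)^8$. One application gives $X/y\le2X^{(N-2)}$, which proves the integral bound.

**(d)** By (a), $d\le m\Pr[B=S]\le100\,\delta\,ma$. We claim that also $d\le64\,maX^{3/4}$.

If $X>1/2$, this follows from the first bound. If $X\le1/2$, then (8) gives $a\ge\frac12\Pr[B\ge S]\ge\frac12(1-X)\ge\frac14$. Part (b) gives $d\le4mX(1+L)\le16mX^{3/4}$, and the claim follows.

Take the geometric mean of the two bounds with weights $1/3$ and $2/3$, and use $X^{1/4}\le4y^2$ from (c):
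$$d\le100\,ma\,\delta^{1/3}X^{1/2}\le400\,ma\,y^2(\delta X)^{1/4}.$$
Since $\delta X=e^{-\ell_t}$, this is (d).

**(e)** Let $t\ge\tau$. If $m<K$, then $p_t\le K/N\le1/2$, and $X_t\ge(1-p_t)^{N-1}y_t\ge(1-p_t)^N\ge e^{-2K}$.

Suppose that $m\ge K$, and let $z\ge1-\delta/4$. The variable $S'_z-B'_t-1$ has mean at least $3\delta m/4-2\ge\delta m/2$ and variance at most $2m$. Bernstein's inequality and $\delta^2m\ge576\sqrt m$ give
$$\Pr[B'_t+1\ge S'_z]\le e^{-\delta^2m/20}\le\frac1{2m^2}\qquad(t\ge\tau,\ z\ge1-\delta/4).\tag{9}$$
This applies to $z=y_t$, since $y_t\ge1-p_t\ge1-m/N$. As $S_t$ stochastically dominates $S'_{y_t}$, we get $X_t\ge1/2$ and $d_t\le Np_t/(2m^2)\le(N/m^2)\,p_tX_t$.

**(f)** By (e), $P:=\int_\tau^\infty p_u\,du\lesssim g$. We also have $1-y_t\le p_t$.

Suppose first that $m\ge K$ and $Np_t\le6m$. Then $y_t\ge1-\delta/4$. For $u\ge\tau$ and $z\ge y_t$, a union bound over the buyers and (9) give
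$$\partial_z\varphi_N(p_u,z)=m\Pr[B_u>S'_z]\le mNp_u\Pr[B'_u+1>S'_z]\le\frac{Np_u}{2m}.$$
Hence $H(y_t)\le p_tNP/(2m)\le3P$.

In all other cases, (b) gives $Np_t\lesssim1+L_t$. The function $\varphi_N(p_u,\cdot)$ is concave and vanishes at $0$, so
$$\varphi_N(p_u,1)-\varphi_N(p_u,y_t)\le(1-y_t)\,\varphi_N(p_u,1)\le p_t\,Np_u.$$
Hence $H(y_t)\le Np_tP\lesssim(1+L_t)g$. ∎

### B.3 Proof of Lemma 4.5

*Profit.* Let $u=s(h)$, and let $\hat S\sim\mathrm{Bin}(m,h)$ be the number of admitted sellers. Let $\hat q$ be the number of trades, and let $P_B$ and $P_S$ be the buyers' and sellers' prices. The realized profit is
$$\hat q\int_0^\infty\big(\mathbf 1\{P_S\le t<P_B\}-\mathbf 1\{P_B\le t<P_S\}\big)\,dt.$$

Suppose that $\hat q\ge1$ and $P_B\le t<P_S$. Then $t<u$, so every seller with value at most $t$ is admitted, and $B_t=S_t=\hat q$. The negative part thus has expectation at most $\int_0^\tau d_t\,dt$.

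Suppose that $t\ge u$ and $B_t>\hat S\ge1$. Then all admitted sellers trade, and $P_S\le u\le t<b^{(\hat S+1)}\le P_B$. The positive part thus has expectation at least
$$\int_u^\tau\mathbb E\big[\hat S\,\mathbf 1\{B_t>\hat S\}\big]dt=mh\int_u^\tau\Pr[B_t>S'_h+1]\,dt\ge\frac{mh}2R(h).$$
The last step uses (8) and the fact that $t\ge s(h)$ if and only if $y_t\ge h$.

*Loss.* The number of admitted sellers with value at most $t$ has distribution $\mathrm{Bin}(m,\min\{y_t,h\})$. As in (2), the loss is therefore
$$\int_0^\infty\big(\varphi_N(p_t,y_t)-\varphi_N(p_t,\min\{y_t,h\})\big)\,dt.$$
The levels $t\ge\tau$ contribute at most $H(h)$. Since $\partial_z\varphi_N(p_t,z)=m\Pr[B_t>S'_z]$, the levels $t<\tau$ contribute exactly $m\int_h^1R(z)\,dz$. ∎

### B.4 Proof of Lemma 4.6

Write $D_T=\int_Td_t\,dt$. If $D_T=0$, take $\nu=0$. Otherwise discard the levels with $d_t=0$, so that $X_t>0$ and $y_t>0$ on $T$. Put
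$$\beta=D_T/m,\qquad A(t)=\int_t^\tau a_u\,du.$$
For $u\ge t$, the variable $S_u$ stochastically dominates $S'_{y_t}$. Hence $R(y_t)\ge A(t)$.

*Step 1: half of the deficit arises at levels with many scales available.* Let
$$T^*=\{t\in T:\ y_tA(t)\ge\beta e^{\ell_t/16}\}.$$
For $t\in T\setminus T^*$ we have $y_t\,(A(t)+\beta)\le2\beta e^{\ell_t/16}$. Lemma 4.4(d) and $e^{-\ell_t}\le\delta$ then give
$$d_t\le1600\,\delta^{1/8}\,m\beta^2\,\frac{a_t}{(A(t)+\beta)^2}.$$
Since $A'(t)=-a_t$ almost everywhere, the last fraction integrates to at most $1/\beta$. So $T\setminus T^*$ contributes at most $1600\,\delta^{1/8}D_T\le D_T/2$ to $D_T$, and $\int_{T^*}d_t\,dt\ge D_T/2$.

*Step 2: the measure.* For $t\in T^*$, define
$$I_t=\Big[\frac\beta{y_t},\ \frac\beta{y_t}e^{\ell_t/16}\Big],\qquad\omega_t=\frac{64\,d_t}{m\,y_t\,\ell_t}.$$
Every $\rho\in I_t$ satisfies $0<\rho\le A(t)\le R(y_t)$. By the left-continuity of $R$, the quantile
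$$h(\rho)=\max\{h\in(0,1]:R(h)\ge\rho\}$$
exists, and $h(\rho)\ge y_t$. Also $s(h(\rho))\le\tau$, because $R(h(\rho))>0$. Let $\nu$ be the image, under $(t,\rho)\mapsto h(\rho)$, of the measure $\omega_t\,\rho^{-2}\,d\rho\,dt$ on $\{(t,\rho):t\in T^*,\ \rho\in I_t\}$.

The mass that level $t$ contributes is
$$\omega_t\int_{I_t}\frac{d\rho}{\rho^2}\le\frac{\omega_ty_t}\beta=\frac{64\,d_t}{\ell_tD_T}.\tag{10}$$
Since $\ell_t\ge320$, the total mass is at most $1/5$.

*Step 3: the money raised.* We have $h(\rho)R(h(\rho))\ge y_t\rho$ for $\rho\in I_t$. So
$$\int\frac{mh}2R(h)\,d\nu\ge\int_{T^*}\frac{m\,y_t\,\omega_t}2\cdot\frac{\ell_t}{16}\,dt=2\int_{T^*}d_t\,dt\ge D_T.$$

*Step 4: the loss.* We bound the two terms in Lemma 4.5 separately. For $\rho\in I_t$, Lemma 4.4(f) gives $H(h(\rho))\le H(y_t)\lesssim\ell_t\,g$. Together with (10), this yields $\int H\,d\nu\lesssim g$.

For the other term, $z>h(\rho)$ implies both $z>y_t$ and $R(z)<\rho$. Level $t$ therefore contributes at most
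$$m\,\omega_t\int_{y_t}^1\int_{I_t}R(z)\,\mathbf 1\{R(z)<\rho\}\,\frac{d\rho}{\rho^2}\,dz\le m\,\omega_t(1-y_t)\le\frac{64\,p_td_t}{y_t\ell_t}.$$
Since $L_t\le\ell_t$, Lemma 4.4(b) gives $d_t/\ell_t\le4X_t(1+\sqrt{m/\ell_t})$. Now use $\ell_t\ge\ell$, integrate over $t$, and apply Lemma 4.4(c). The total is at most $512\,(1+\sqrt{m/\ell})\,g$. ∎
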